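# ZO-AdaMM Beyond the Ambient Dimension: A Tight Convergence Rate for Black-Box Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zeroth-order adaptive momentum method (ZO-AdaMM) runs AMSGrad on two-point gradient estimates. For smooth nonconvex problems in $d$ variables, Chen et al. (2019) bounded its squared gradient norm after $T$ iterations by $\tilde O(d/\sqrt T+d^2/T)$. We prove that the same algorithm, under the same assumptions on the objective, has rate $\tilde O(\sqrt{r/T}+1/T)$ with high probability, where $r\le d$ is the effective dimension of the objective. The dimension $d$ and the initial second moment enter the rate only through logarithms, and the two momentum parameters may be any constants in $[0,1)$. We also show that no constant step size improves on $\sqrt{r/T}$ by more than logarithmic factors. In the worst case $r=d$, we remove all logarithms from the leading term, which then equals that of ZO stochastic gradient descent.

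## 1 Introduction

Zeroth-order (ZO) methods minimize a function from its values alone, by replacing the gradient with a finite difference along a random direction [2, 3]. They are applied to very large problems, including black-box attacks on image classifiers [1] and the fine-tuning of language models [4]. In these applications the number $d$ of variables often far exceeds the number $T$ of iterations.

Chen et al. [1] introduced ZO-AdaMM, which combines such estimates with the momentum and coordinate-wise learning rates of AMSGrad [5]. Their main result [1, Theorem 1] bounds a Mahalanobis measure of stationarity by $\tilde O(\sqrt{d/T}+d^{3/2}/T)$. This gives $\tilde O(d/\sqrt T+d^2/T)$ for the squared gradient norm, which is informative only when $T\gg d^2$. ZO stochastic gradient descent (ZO-SGD) needs only $T\gg d$ [2], and far fewer iterations when the curvature is concentrated in a few directions [4, 6, 7].

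Is this gap the price of coordinate-wise adaptation? We show that it is not, and we determine the rate of ZO-AdaMM up to logarithmic factors.

**Contributions.** Our main result, Theorem 1, is the high-probability rate $\tilde O(\sqrt{r/T}+1/T)$ for the unmodified algorithm. One can always take $r=d$, so no assumption is added to those of [1]. The number of queries needed for an $\epsilon$-stationary point drops from $\tilde O(d^2\epsilon^{-4})$ to $\tilde O(r\epsilon^{-4}+\epsilon^{-2})$. The condition $\beta_1<\beta_2$ of [1] is removed, and the Euclidean rate depends on the initial second moment logarithmically instead of polynomially.

Theorem 2 gives a matching lower bound for every constant step size. Theorem 3 gives the leading term $O(\sqrt{d/T})$ with no logarithm, and Proposition 4 extends the main result to unbounded gradients. The paper is theoretical and treats unconstrained problems.

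**Related work.** Guarantees in terms of an effective dimension were obtained for non-adaptive ZO methods by Malladi et al. [4], Yue et al. [6] and Zhang et al. [7]. Our definition follows [4, 7].

Later analyses of adaptive ZO methods include [8] and [9]. The bounds of [9] contain polynomial factors of $d$ and tie $1-\beta_2$ to the target accuracy. Closest to our viewpoint, Dbouk et al. [10] observe that the coordinates of a ZO estimate have nearly equal second moments. They then analyze a method with one scalar learning rate, and their bound contains a variance term that does not decay with $T$. Ye and Luo [11] also study a scalar normalization. Cai et al. [12] analyze a different Adam-style update under a step-size condition that involves the preconditioner itself. Song et al. [13] study linear stability with a frozen preconditioner. We know of no earlier bound for ZO-AdaMM that is free of polynomial dependence on $d$.

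Our results concern this particular algorithm. For general algorithms, Xia and Yuan [14] prove an $\Omega(d\epsilon^{-4})$ lower bound in high dimension, for a larger class in which the samples need not be smooth. With smooth samples, variance-reduced methods that reuse a sample across iterates need only $O(d\epsilon^{-3})$ queries [15].

We borrow several techniques. Telescoping monotone learning rates and removing momentum through an auxiliary sequence are standard for AMSGrad [1, 16, 17]. Concentration of the finite difference is used in [7, 18]. Descent over time windows is classical in stochastic approximation [19], and the stopping argument behind Proposition 4 follows the approach of [20].

## 2 Preliminaries: Gradient Estimates from Two Function Values

Let $d\ge2$, and let $u$ be uniform on the unit sphere of $\mathbb R^d$. For a function $\varphi$ and a smoothing parameter $\mu>0$, the estimator of [1] is
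$$\hat\nabla\varphi(x)=\frac d\mu\,[\varphi(x+\mu u)-\varphi(x)]\,u. \tag{1}$$
Its mean is $\nabla\varphi_\mu(x)$, where $\varphi_\mu(x)$ is the average of $\varphi$ over the ball of radius $\mu$ around $x$ [21].

Suppose that $\nabla\varphi$ is $L_g$-Lipschitz. Then $\nabla\varphi_\mu$ is an average of translates of $\nabla\varphi$, so $\|\nabla\varphi_\mu-\nabla\varphi\|\le L_g\mu$. With $z=\sqrt d\,u$, Taylor's inequality gives
$$\hat\nabla\varphi(x)=s\,z,\qquad |s-\langle\nabla\varphi(x),z\rangle|\le\tfrac12\sqrt d\,L_g\mu. \tag{2}$$
The objective therefore affects all $d$ coordinates of the estimate through one scalar $s$. Our analysis rests on this fact.

## 3 ZO-AdaMM and Its Dependence on Dimension

We consider the problem $\min_{x\in\mathbb R^d}f(x)$, where $f(x)=\mathbb E_\xi f(x;\xi)$. Powers, maxima and quotients of vectors are taken coordinate-wise, and $\odot$ is the coordinate-wise product.

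> **Algorithm 1: ZO-AdaMM [1], with constant parameters**
>
> **Input:** $x_1$, $\alpha>0$, $\beta_1,\beta_2\in[0,1)$, $m_0=0$, and $0\le v_0\le\hat v_0$.
>
> **For** $t=1,\dots,T$:
> 1. Draw fresh independent $\xi_t$ and $u_t$, and let $\hat g_t$ be the estimate (1) for $f(\cdot;\xi_t)$ at $x_t$.
> 2. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)\hat g_t$.
> 3. Set $v_t=\beta_2v_{t-1}+(1-\beta_2)\hat g_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$.
> 4. Set $x_{t+1}=x_t-\alpha\,m_t/\sqrt{\hat v_t}$.

Write $h_t=\sqrt{\hat v_t}$, $\hat V_t=\operatorname{diag}(\hat v_t)$, $w_t=m_t/h_t$ and $b=\sqrt{1-\beta_2}$. For $t>T$, put $h_t=h_T$. Each coordinate of $h_t$ is nondecreasing, and for $k\le t\le T$,
$$b|\hat g_{k,i}|\le h_{t,i}\le\max\{h_{0,i},|\hat g_{1,i}|,\dots,|\hat g_{t,i}|\},\qquad |w_{t,i}|\le1/b. \tag{3}$$
Dividing the momentum recursion by $h_{t-1}$ gives
$$w_t-\beta_1w_{t-1}=(1-\beta_1)\frac{\hat g_t}{h_{t-1}}-w_t\odot\frac{h_t-h_{t-1}}{h_{t-1}}. \tag{4}$$

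**Why is the dimension hard to remove?** It enters the proof in [1] in three places.

First, $\|\hat g_t\|_\infty$ is bounded by $\tilde O(\sqrt d)$. For smooth samples this is easy to improve, because the scalar in (2) concentrates. Second, the curvature term is bounded through $\|w_t\|^2=O(d)$. Third, the bias caused by the dependence of $h_t$ on $\hat g_t$ is summed in absolute value over all coordinates.

The last two losses can be avoided only through cancellation between coordinates. Such cancellation is not immediate. Because of momentum, $\hat g_k$ is divided by every later $h_t$, and these vectors depend on $\hat g_k$ through the whole trajectory.

## 4 Convergence Analysis of ZO-AdaMM in the Effective Dimension

We use the two assumptions of [1, Theorem 1].

**A1:** Each $f(\cdot;\xi)$ has an $L_g$-Lipschitz gradient.

**A2:** Each $f(\cdot;\xi)$ is $L_c$-Lipschitz.

Let $M$ be any nonzero symmetric matrix with $0\preceq M\preceq L_gI$ such that
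$$|\langle\nabla f(x)-\nabla f(x'),p\rangle|\le\|x-x'\|_M\,\|p\|_M\qquad\text{for all }x,x',p, \tag{5}$$
where $\|p\|_M^2=p^\top Mp$. For twice continuously differentiable $f$, this means $-M\preceq\nabla^2f\preceq M$. Put $\tau=\operatorname{tr}M$, and call $r=\tau/L_g$ the *effective dimension*. By A1, the choice $M=L_gI$ is always valid and gives $r=d$. The matrix $M$ need not be diagonal, and (5) constrains only $f$, not the samples.

Let $F=f_\mu$, which also satisfies (5), and let $D_f\ge F(x_1)-\inf F$. Throughout, the parameters satisfy
$$0<c\le h_{0,i}\le L_c\quad\text{for all }i,\qquad\mu\le\frac{c}{L_g\sqrt{dT}}. \tag{6}$$
This $\mu$ has the same order in $d$ and $T$ as in [1]. For $\delta\in(0,1)$, set
$$\Lambda=\log\frac{2dTL_c}{c\,\delta}.$$
The letter $C$ denotes a positive constant that depends only on $\beta_1,\beta_2$ and may change between occurrences.

Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ iterations. We write $g_t=\nabla f(x_t;\xi_t)$ and $a_t=\nabla F(x_t)=\mathbb E[\hat g_t\mid\mathcal F_{t-1}]$. By (2) and (6),
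$$\hat g_t=s_tz_t,\qquad|s_t-\langle g_t,z_t\rangle|\le\frac c{2\sqrt T}. \tag{7}$$

### 4.1 Importance of the shared scalar

Every coordinate of $\hat g_t$ has size about $\|g_t\|$, whatever the direction of $g_t$. *The proof is in Appendix A.*

**Lemma 1.** *Conditionally on $\mathcal F_{t-1}$ and $\xi_t$, the following hold for every vector $p$ and every coordinate $i$.*

*(a) For $\omega\ge0$, $\ \mathbb P\big(|\langle p,\hat g_t\rangle|>2\omega(\|g_t\|+c)\|p\|\big)\le4e^{-\omega}$. Also, $\mathbb E\,\hat g_{t,i}^2\le6\|g_t\|^2+c^2/T$.*

*(b) If $\|g_t\|\ge2c/\sqrt T$ and $1\le\omega\le d/2$, then $\mathbb P\big(|\hat g_{t,i}|\ge\omega\|g_t\|/8\big)\ge e^{-\omega}/3$.*

Part (b) implies that a few large gradients lift all coordinates of $h_t$. To make this precise, we introduce three notions.

- The *level* $\lambda_k$ of step $k$ is the number of the form $2^jc$, with $j\ge0$ an integer, such that $\lambda_k\le\min_ih_{k-1,i}<2\lambda_k$.
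- A *phase* is a maximal interval of steps with the same level.
- Step $k$ is a *spike* if $\|g_k\|>16\lambda_k/b$.

Let $\chi_k=0$ at spikes and $\chi_k=1$ otherwise, and let $\pi_k=\mathbb P(\chi_k=0\mid\mathcal F_{k-1})$. The next result shows that spikes are rare. *The proof is in Appendix B.1.*

**Proposition 1.** *With probability at least $1-\delta/2$, both of the following hold.*

*(a) $\|\hat g_k\|_\infty\le C\Lambda(\|g_k\|+c)$ for all $k\le T$. Hence $\|h_T\|_\infty\le\Gamma:=C\Lambda L_c$.*

*(b) Each phase contains at most $C\Lambda$ spikes, and $\sum_{k\le T}\pi_k\le C\Lambda^2$.*

We next obtain the cancellation. Given the past, $h_{k+j}$ depends on the $d$ signs of $z_k$ only through the $j+1$ numbers $s_k,\dots,s_{k+j}$. A union bound over the values of these numbers lets us treat the signs as independent of the future learning rates. *The proof is in Appendix B.2.*

**Proposition 2.** *Fix $k\le T$, $j\ge0$, $\theta\in\{0,1\}$, $\omega>0$ and an $\mathcal F_{k-1}$-measurable vector $p$. Let $\phi=\hat g_k\odot(1/h_{k+j}-\theta/h_{k-1})$. With probability at least $1-2e^{-\omega}$,*
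$$|\langle p,\phi\rangle|\le C\sqrt{(j+1)\Lambda+\omega}\,\big(\|p\odot\phi\|+\|p\|/T\big).$$

### 4.2 Unconstrained nonconvex optimization

Define
$$q_k=(1-\beta_1)\sum_{j\ge0}\beta_1^j\frac{\hat g_k}{h_{k+j}},\qquad y_t=x_1-\alpha\sum_{k<t}q_k.$$
Thus $-\alpha q_k$ is the total displacement that $\hat g_k$ eventually causes. The sequence $y_t$ depends on the future, so we use it only in pathwise inequalities. We split its increments into drift and noise by setting
$$\tilde a_k=\mathbb E[\chi_k\hat g_k\mid\mathcal F_{k-1}],\qquad\bar q_k=\frac{\tilde a_k}{h_{k-1}},\qquad\nu_{n,t}=\sum_{k=n}^{t-1}(q_k-\bar q_k).$$
The noise $\nu_{n,t}$ is not a martingale, but it grows like one. *The proof is in Appendix B.3.*

**Proposition 3.** *With probability at least $1-\delta$, the conclusions of Proposition 1 hold together with the following. For all $t\le T+1$,*
$$\|x_t-y_t\|_M^2\le C\Lambda\alpha^2\tau. \tag{8}$$
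*For every interval $[n,t)$ contained in a phase of level $\lambda$,*
$$\|\nu_{n,t}\|_M^2\le C\Lambda^3\tau\,(t-n), \tag{9}$$
$$|\langle a_n,\nu_{n,t}\rangle|\le C\Lambda^{3/2}\big(\lambda\sqrt{t-n}\,\|a_n/h_{n-1}\|+\|a_n\|\big). \tag{10}$$

Applying the descent inequality to blocks of steps now gives our main result. *The proof is in Appendix B.4.*

**Theorem 1.** *Suppose that A1, A2 and (6) hold. For any $\beta_1,\beta_2\in[0,1)$ and any $\alpha>0$, with probability at least $1-\delta$, ZO-AdaMM satisfies*
$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le C\Lambda L_c\left(\frac{D_f}{\alpha T}+\Lambda^3\alpha\tau+\frac{\Lambda^5L_c}T\right), \tag{11}$$
$$\frac1T\sum_{t=1}^T\|\hat V_t^{-1/4}\nabla f(x_t)\|^2\le C\left(\frac{D_f}{\alpha T}+\Lambda^3\alpha\tau+\frac{\Lambda^5L_c^2}{cT}\right). \tag{12}$$
*In particular, the step size $\alpha=\Lambda^{-3/2}\sqrt{D_f/(\tau T)}$ gives*
$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le C\Lambda^{5/2}L_c\sqrt{\frac{rL_gD_f}T}+\frac{C\Lambda^6L_c^2}T.$$

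Let $R$ be uniform on $\{1,\dots,T\}$ and independent of the run. Since $\|\nabla f\|\le L_c$, taking $\delta=1/T$ gives the same bounds in expectation at $x_R$.

Inequality (12) is stated in the Mahalanobis measure of [1]. With $c$ treated as a constant, as it is there, it replaces $\tilde O(\sqrt{d/T}+d^{3/2}/T)$ by $\tilde O(\sqrt{r/T}+1/T)$.

The improvement does not require retuning. The step size $1/\sqrt{dT}$ of [1] gives $\tilde O(\sqrt{d/T})$ in (11). The step size $1/\sqrt T$ gives $\tilde O((1+r)/\sqrt T)$ with no knowledge of $M$.

### 4.3 A matching lower bound

The rate $\sqrt{r/T}$ cannot be improved, even on a convex problem with the step size tuned to that problem. *The proof is in Appendix B.5.*

**Theorem 2.** *There is a constant $C_0$, depending only on $\beta_1,\beta_2$, with the following property. Let $r$ be an integer with $1\le r<d$, and let $T\ge C_0\max\{r,\log^8(dT)\}$. There is a convex problem satisfying A1, A2 and (5), with $L_g=L_c=D_f=1$ and $\operatorname{tr}M=r$, on which*
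$$\mathbb E\|\nabla f(x_R)\|^2\ge\frac1{C\log^6(dT)}\sqrt{\frac rT}$$
*for every $\alpha>0$ and all parameters satisfying (6).*

## 5 Extensions of the Analysis

**The worst case without logarithms.** When $r=d$, the logarithms in the leading term can be removed. The running maximum in Algorithm 1 can inflate $h_t$ by a factor of order $\min\{d,\log T\}$, which slows the descent. Lemma 1(b) shows that this inflation must also occur, which damps the noise. A larger step size balances the two effects. *The proof is in Appendix C.1.*

**Theorem 3.** *Suppose that A1, A2 and (6) hold, and let $T\ge8$. Put $\kappa=\min\{d,\log T\}$, $J=\log(\kappa L_c/c)$ and $\alpha=\kappa\sqrt{D_f/(L_gdT)}$. For any $\beta_1,\beta_2\in[0,1)$,*
$$\mathbb E\|\nabla f(x_R)\|^2\le CL_c\sqrt{\frac{dL_gD_f}T}+C\kappa^2\,\frac{dL_c^2+JL_c\sqrt{dL_gD_f}}T.$$

**Unbounded gradients.** Assumption A2 excludes quadratic objectives. It can be replaced by a growth condition, which holds, for example, whenever the gradient noise is bounded. *The proof is in Appendix C.2.*

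**Proposition 4.** *Suppose that A1 holds and that $\|\nabla f(x;\xi)\|\le\sigma_0+\sigma_1\|\nabla f(x)\|$ for all $x,\xi$, where $\sigma_0\ge0$ and $\sigma_1\ge1$. There is a constant $C_1\ge1$, depending only on $\beta_1,\beta_2$, with the following property. Define $L_c=\sigma_0+\sigma_1C_1\sqrt{L_gD_f}$, and assume (6) with $c\le\sqrt{L_gD_f}$. If $\alpha=\Lambda^{-3/2}\sqrt{D_f/(\tau T)}$ and $T\ge\Lambda^7L_c^2/(\tau D_f)$, then the conclusions of Theorem 1 hold.*

**Comparison with earlier bounds.** Table 1 lists bounds on $\mathbb E\|\nabla f(x_R)\|^2$. Every method in it uses two function values per iteration.

*Table 1: Rates after $T$ iterations, with problem constants suppressed.*

| Method | Momentum parameters | Dependence of rate on $c$ | Rate |
|---|---|---|---|
| ZO-SGD [2] | n/a | n/a | $O(\sqrt{d/T}+d/T)$ |
| ZO-AdaMM [1] | $\beta_1<\beta_2<1$ | $1/c$ | $\tilde O(d/\sqrt T+d^2/T)$ |
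| ZO-AdaMM, Theorem 1 | any in $[0,1)$ | polylogarithmic | $\tilde O(\sqrt{r/T}+1/T)$ |
| ZO-AdaMM, Theorem 3 | any in $[0,1)$ | logarithmic, in the $1/T$ term | $O(\sqrt{d/T})+\tilde O(d/T)$ |
| ZO-AdaMM, Theorem 2 | any in $[0,1)$ | none | $\tilde\Omega(\sqrt{r/T})$ |

## 6 Conclusion

With a tuned constant step size, the rate of ZO-AdaMM on smooth nonconvex problems is $\sqrt{r/T}$ up to logarithmic factors. Coordinate-wise adaptation therefore costs no polynomial factor of the dimension. The reason is that the learning rates see the objective through only one scalar per iteration. We have not optimized the powers of the logarithms in Theorem 1, and we do not know whether a similar bound holds with Mahalanobis projections onto a constraint set.

## References

[1] X. Chen, S. Liu, K. Xu, X. Li, X. Lin, M. Hong and D. Cox. ZO-AdaMM: Zeroth-order adaptive momentum method for black-box optimization. *NeurIPS*, 2019.

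[2] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[3] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

[4] S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

[5] S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[6] P. Yue, L. Yang, C. Fang and Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

[7] L. Zhang, B. Li, K. K. Thekumparampil, S. Oh and N. He. DPZero: Private fine-tuning of language models without backpropagation. *ICML*, 2024.

[8] P. Nazari, D. A. Tarzanagh and G. Michailidis. Adaptive first- and zeroth-order methods for weakly convex stochastic optimization problems. arXiv:2005.09261, 2020.

[9] Y. Shu, Q. Zhang, K. He and Z. Dai. Refining adaptive zeroth-order optimization at ease. *ICML*, 2025.

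[10] H. Dbouk, N. Gazagnadou, M. Reisser and C. Louizos. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.

[11] H. Ye and L. Luo. Why does adaptive zeroth-order optimization work? arXiv:2602.01627, 2026.

[12] Z. Cai, H. Chen and G. Zhu. AdaMeZO: Adam-style zeroth-order optimizer for LLM fine-tuning without maintaining the moments. arXiv:2605.00650, 2026.

[13] M. Song, L. Zhang, B. Li, N. He, M. Muehlebach and S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.

[14] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[15] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[16] X. Chen, S. Liu, R. Sun and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.

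[17] D. Zhou et al. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671, 2018.

[18] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

[19] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[20] H. Li, A. Rakhlin and A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.

[21] A. D. Flaxman, A. T. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

## A Tails of the Random Gradient Estimate

**Proof of Lemma 1.** (a) For a unit vector $p$,
$$\mathbb E\langle p,z_t\rangle^{2n}=(2n-1)!!\prod_{l=0}^{n-1}\frac d{d+2l},$$
which is at most the corresponding standard Gaussian moment. The odd moments vanish, so Chernoff's bound gives $\mathbb P(|\langle p,z_t\rangle|>\sqrt{2\omega})\le2e^{-\omega}$.

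Apply this in the directions of $p$ and $g_t$. For $\omega\ge1/2$, (7) shows that, with probability at least $1-4e^{-\omega}$,
$$|s_t|\le\sqrt{2\omega}\,(\|g_t\|+c)\qquad\text{and}\qquad|\langle p,z_t\rangle|\le\sqrt{2\omega}\,\|p\|.$$
For $\omega<1/2$ the tail bound is trivial. By (7), Cauchy–Schwarz and the fourth moment bound,
$$\mathbb E\,\hat g_{t,i}^2\le2\,\mathbb E[\langle g_t,z_t\rangle^2z_{t,i}^2]+c^2/T\le6\|g_t\|^2+c^2/T.$$

(b) Let $z'$ be the projection of $z_t$ onto a plane containing $g_t$ and the coordinate vector $e_i$. Its direction is uniform in that plane and independent of its length. Moreover,
$$\mathbb P(\|z'\|^2\ge\omega)=(1-\omega/d)^{(d-2)/2}\ge e^{-\omega}.$$
A uniform direction in the plane has cosine at least $1/2$ in absolute value with a given vector with probability $2/3$. It therefore does so with both $g_t$ and $e_i$ with probability at least $1/3$.

Thus, with probability at least $e^{-\omega}/3$, we have $|z_{t,i}|\ge\sqrt\omega/2$ and $|\langle g_t,z_t\rangle|\ge\sqrt\omega\|g_t\|/2$. The error in (7) is at most $\|g_t\|/4$, so on this event $|s_t|\ge\sqrt\omega\|g_t\|/4$. ∎

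## B Proofs for Section 4

### B.1 Proof of Proposition 1

Part (a) holds with probability at least $1-\delta/6$, by Lemma 1(a), a union bound over all pairs $(k,i)$, and (3).

For (b), fix a level $\lambda$ and a coordinate $i$. Whether step $k$ is a spike is decided before $u_k$ is drawn. By Lemma 1(b) with $\omega=1$, each spike at level $\lambda$ gives
$$h_{k,i}\ge b\|g_k\|/8>2\lambda$$
with conditional probability at least $1/9$.

The phase is over once this has happened for every coordinate. Hence it contains more than $n$ spikes with probability at most $d(8/9)^n$. Spikes require $\lambda<L_c$, which leaves at most $C\Lambda$ levels. Take $n=\lceil C\Lambda\rceil$. With probability at least $1-\delta/6$, every phase has at most $C\Lambda$ spikes, and there are at most $C\Lambda^2$ spikes in total.

Finally, $\mathbb E[e^{-(1-\chi_k)}\mid\mathcal F_{k-1}]\le e^{-\pi_k/2}$, so $\exp\sum_{k\le t}\big(\pi_k/2-(1-\chi_k)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/6$,
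$$\sum_k\pi_k\le2\sum_k(1-\chi_k)+2\log(6/\delta).\qquad∎$$

### B.2 Proof of Proposition 2

Since $h_t=h_T$ for $t>T$, we may assume $k+j\le T$. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal F_{k-1}$ and the vectors of absolute values $|z_k|,\dots,|z_{k+j}|$. The sign vector $\varepsilon$ of $z_k$ is uniform on $\{\pm1\}^d$ and independent of $\mathcal G$.

Let $Q=[-2\sqrt dL_c,\,2\sqrt dL_c]^{j+1}$. For $\zeta=(\zeta_0,\dots,\zeta_j)\in Q$, run step 3 of Algorithm 1 from $(v_{k-1},\hat v_{k-1})$ with each $\hat g_{k+l}^2$ replaced by $\zeta_l^2z_{k+l}^2$. Let $h(\zeta)$ be the resulting value of $h_{k+j}$, and put
$$\psi(\zeta)=\zeta_0\,|z_k|\odot\big(1/h(\zeta)-\theta/h_{k-1}\big).$$
For each fixed $\zeta$, the vector $\psi(\zeta)$ is $\mathcal G$-measurable. By (7), the point $\zeta^*=(s_k,\dots,s_{k+j})$ lies in $Q$, and $\phi=\varepsilon\odot\psi(\zeta^*)$.

In this recursion, each $\sqrt{v_{t,i}}$ is a weighted Euclidean norm of the numbers $\sqrt{v_{k-1,i}}$ and $\zeta_lz_{k+l,i}$, with weights summing to one. Since $|z_{t,i}|\le\sqrt d$, and maxima preserve Lipschitz constants,
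$$|h_i(\zeta)-h_i(\zeta')|\le\sqrt d\,\|\zeta-\zeta'\|_\infty.$$
Using $h_i(\zeta)\ge h_{k-1,i}\ge c$, we obtain
$$\|\psi(\zeta)-\psi(\zeta')\|\le\sqrt d\left(\frac{\sqrt d}c+\frac{2d^{3/2}L_c}{c^2}\right)\|\zeta-\zeta'\|_\infty\le\frac{3d^2L_c}{c^2}\|\zeta-\zeta'\|_\infty.$$

Take a deterministic grid in $Q$ of mesh $c^2/(3d^2L_cT)$. It has at most $e^{C(j+1)\Lambda}$ points. Apply Hoeffding's inequality conditionally on $\mathcal G$, followed by a union bound. With probability at least $1-2e^{-\omega}$, every grid point $\zeta$ satisfies
$$|\langle p,\varepsilon\odot\psi(\zeta)\rangle|\le\sqrt{2\big(C(j+1)\Lambda+\omega\big)}\;\|p\odot\psi(\zeta)\|.$$
The grid point nearest to $\zeta^*$ has $\|\psi(\zeta)-\psi(\zeta^*)\|\le1/T$. Replacing it by $\zeta^*$ changes both the inner product and the norm by at most $\|p\|/T$. ∎

### B.3 Proof of Proposition 3

Let $\mathcal E$ be an orthonormal eigenbasis of $M$. Apply Proposition 2 with $\omega=C\Lambda$ to all $k,j\le T$, both values of $\theta$, and all $p\in\mathcal E\cup\{a_1,\dots,a_k\}$. With probability at least $1-\delta/4$, all these bounds hold. They then hold for $j>T$ as well. We work on this event and on that of Proposition 1.

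For $\theta=0$, (3) gives
$$|\langle p,\hat g_k/h_{k+j}\rangle|\le C\sqrt{(j+1)\Lambda}\,\|p\|. \tag{13}$$
Squaring, and summing over $p\in\mathcal E$ with the eigenvalues as weights, yields $\|\hat g_k/h_{k+j}\|_M^2\le C(j+1)\Lambda\tau$. Unrolling the momentum gives
$$x_t-y_t=\alpha(1-\beta_1)\sum_{k<t}\ \sum_{j\ge t-k}\beta_1^j\frac{\hat g_k}{h_{k+j}}.$$
Each $j$ occurs for at most $j$ values of $k$, so (8) follows from the triangle inequality.

Now let $[n,t)$ lie in a phase of level $\lambda$, and let $p\in\mathcal E\cup\{a_n\}$. Put $K=\lambda_n\|p/h_{n-1}\|$, which is $\mathcal F_{n-1}$-measurable. Decompose
$$q_k-\bar q_k=(1-\chi_k)q_k+\chi_k\Big(q_k-\frac{\hat g_k}{h_{k-1}}\Big)+\frac{\chi_k\hat g_k-\tilde a_k}{h_{k-1}}.$$
We bound the contribution of each term to $|\langle p,\nu_{n,t}\rangle|$.

*Spikes.* By (13), $|\langle p,q_k\rangle|\le C\sqrt\Lambda\|p\|$. The phase has at most $C\Lambda$ spikes, so the first term contributes at most $C\Lambda^{3/2}\|p\|$.

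*Changes of the learning rates.* Fix $j$, and for $k\ge n$ let
$$\rho_k=h_{n-1}\odot(1/h_{k-1}-1/h_{k+j}).$$
Then $0\le\rho_{k,i}\le1$, and telescoping gives $\sum_{k\ge n}\rho_{k,i}\le j+1$. When $\chi_k=1$, Proposition 1(a) gives $\|\hat g_k\|_\infty\le C\Lambda\lambda$. By Cauchy–Schwarz,
$$\begin{aligned}\sum_{k=n}^{t-1}\chi_k\Big\|p\odot\hat g_k\odot\Big(\frac1{h_{k+j}}-\frac1{h_{k-1}}\Big)\Big\|&\le C\Lambda\lambda\sqrt{t-n}\,\Big(\sum_i\frac{p_i^2}{h_{n-1,i}^2}\sum_k\rho_{k,i}^2\Big)^{1/2}\\&\le C\Lambda K\sqrt{(t-n)(j+1)}.\end{aligned}$$
Use Proposition 2 with $\theta=1$, and sum over $j$ with weights $(1-\beta_1)\beta_1^j$. The second term contributes at most $C\Lambda^{3/2}K\sqrt{t-n}+C\sqrt\Lambda\|p\|$.

*Martingale part.* For fixed $n$ and $p$, consider the martingale differences
$$X_k=\mathbf 1\{\lambda_k=\lambda_n\}\,\langle p/h_{k-1},\ \chi_k\hat g_k-\tilde a_k\rangle,\qquad k\ge n.$$
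By Lemma 1(a), each is conditionally sub-exponential with scale $CK$. Therefore $\mathbb E[e^{\eta X_k}\mid\mathcal F_{k-1}]\le e^{C\eta^2K^2}$ for $|\eta|\le1/(CK)$ [22, Proposition 2.7.1].

Apply Chernoff's bound with $\eta=\pm1/(CK\sqrt{t-n})$, and take a union bound over $n$, $t$ and $p$. With probability at least $1-\delta/4$, all the sums satisfy $|\sum_{k=n}^{t-1}X_k|\le C\Lambda K\sqrt{t-n}$. Inside a phase the indicators equal one, so this bounds the third term.

Altogether,
$$|\langle p,\nu_{n,t}\rangle|\le C\Lambda^{3/2}\big(K\sqrt{t-n}+\|p\|\big).$$
For $p=a_n$ this is (10). For $p\in\mathcal E$ we have $K\le1$, and summing over the eigenbasis gives (9). ∎

### B.4 Proof of Theorem 1

We argue pathwise on the event of Proposition 3.

**Step 1: the drift.** Let $P_k=\langle\tilde a_k,\bar q_k\rangle=\sum_i\tilde a_{k,i}^2/h_{k-1,i}$. Since $\chi_k$ does not depend on $u_k$,
$$\tilde a_k=\mathbb E[\chi_k\nabla f_\mu(x_k;\xi_k)\mid\mathcal F_{k-1}].$$
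Also, $\|\nabla f_\mu(x_k;\xi_k)\|\le\|g_k\|+c$. Together with $\lambda_k\le h_{k-1,i}\le\Gamma$, this gives
$$\begin{gathered}\|\tilde a_k\|\le C\lambda_k,\qquad\|a_k-\tilde a_k\|\le2L_c\pi_k,\\ \|\bar q_k\|^2\le\min\{C,\,P_k/\lambda_k\},\qquad\|\tilde a_k\|^2\le\Gamma P_k.\end{gathered} \tag{14}$$

**Step 2: descent over one block.** Consider a phase of level $\lambda$, and put $B=\lceil\lambda/(32\alpha\tau)\rceil$. Let $[n,t)$ be an interval in this phase of length $\ell\le2B$. In this step, sums run over $k\in[n,t)$.

Set $A=\sum\|\bar q_k\|_M$ and $W=C\Lambda^{3/2}\sqrt{\tau\ell}$. By (8) and (9),
$$\|x_n-y_n\|_M\le\alpha W,\qquad\|y_t-y_n\|_M\le\alpha(A+W),\qquad\|x_k-x_n\|_M\le\alpha(A+3W).$$
By (5) and (14),
$$F(y_t)-F(y_n)\le\langle a_n,y_t-y_n\rangle+\|x_n-y_n\|_M\|y_t-y_n\|_M+\tfrac12\|y_t-y_n\|_M^2,$$
$$\langle a_n,\bar q_k\rangle\ge P_k-CL_c\pi_k-\|x_k-x_n\|_M\|\bar q_k\|_M.$$
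Substituting $y_t-y_n=-\alpha\sum\bar q_k-\alpha\nu_{n,t}$ gives
$$\frac{F(y_t)-F(y_n)}\alpha\le-\sum P_k+CL_c\sum\pi_k+|\langle a_n,\nu_{n,t}\rangle|+4\alpha(A^2+W^2). \tag{15}$$

If $\lambda\ge32\alpha\tau$, then $\ell\le\lambda/(8\alpha\tau)$. Since $\|\cdot\|_M^2\le\tau\|\cdot\|^2$, it follows that
$$4\alpha A^2\le\frac{4\alpha\ell\tau}\lambda\sum P_k\le\frac12\sum P_k.$$
Otherwise $\ell\le2$, and (14) gives $A^2\le C\tau$.

Next, (14) implies $\lambda\|a_n/h_{n-1}\|\le\sqrt{\lambda P_n}+2L_c\pi_n$ and $\|a_n\|\le C\lambda+2L_c\pi_n$. By (10) and Young's inequality,
$$|\langle a_n,\nu_{n,t}\rangle|\le\ell Z_n+C\Lambda^3\lambda,\qquad\text{where }Z_k:=\tfrac1{12}P_k+C\Lambda^{3/2}L_c\pi_k.$$
The constant in $Z_k$ is fixed from now on. Inequality (15) becomes
$$\frac{F(y_t)-F(y_n)}\alpha\le-\frac12\sum P_k+CL_c\sum\pi_k+\ell Z_n+C\Lambda^3(\lambda+\alpha\tau\ell). \tag{16}$$

**Step 3: choosing the blocks.** Fix $T'\le T$ and discard the steps after $T'$. Divide each phase, from left to right, into *cells* of lengths $\min\{2^i,B\}$ for $i=0,1,2,\dots$. The last cell may be shorter.

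In each cell, mark one index that minimizes $Z_k$. The first cell is a singleton, so the first index of the phase is marked. Let the blocks run from each mark to the next, with the last block running to the end of the phase. This choice depends on the whole trajectory, which is allowed because Proposition 3 covers all intervals at once.

A block that starts in a cell $I$ is contained in $I$ and the following cell. Its length is therefore at most $\min\{3|I|,2B\}$. So (16) applies, and
$$\ell Z_n\le3\sum_{k\in I}Z_k.$$
Over all blocks, these terms total at most $\frac14\sum_{k\le T'}P_k+C\Lambda^{7/2}L_c$, by Proposition 1(b).

A phase of length $T_\lambda$ has at most $2+\log_2T+T_\lambda/B$ cells, and $\lambda/B\le32\alpha\tau$. The levels are distinct numbers of the form $2^jc\le\Gamma$, so they sum to at most $2\Gamma$. Hence the sum of $\lambda$ over all blocks is at most $C(\Lambda\Gamma+\alpha\tau T)$.

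Summing (16) over all blocks and using $y_1=x_1$, we obtain
$$\frac{F(y_{T'+1})-F(x_1)}\alpha+\frac14\sum_{k\le T'}P_k\le C\Lambda^3\alpha\tau T+C\Lambda^5L_c. \tag{17}$$

**Step 4: conclusion.** Taking $T'=T$ gives
$$\sum_{k\le T}P_k\le C\big(D_f/\alpha+\Lambda^3\alpha\tau T+\Lambda^5L_c\big).$$
By (14), $\|\nabla f(x_k)-\tilde a_k\|\le2L_c\pi_k+L_g\mu$. Proposition 1(b) and (6) then give
$$\sum_{k\le T}\|\nabla f(x_k)-\tilde a_k\|^2\le C\Lambda^2L_c^2.$$
Now (11) follows from $\|\tilde a_k\|^2\le\Gamma P_k$. Inequality (12) follows from $\|\hat V_k^{-1/4}\tilde a_k\|^2\le P_k$ and $h_{k,i}\ge c$. ∎

### B.5 Proof of Theorem 2

Write $\Lambda_0=\log(dT)$ and $\epsilon=\frac12(r/T)^{1/4}$. The constant $C_0$ is chosen last and large. In particular, $\epsilon\le1/32$.

**The instance.** Let $\Pi$ be the projection onto the first $r$ coordinates. Let $H(x)=\|x\|^2/2$ for $\|x\|\le\epsilon$, and $H(x)=\epsilon\|x\|-\epsilon^2/2$ otherwise. With $\xi$ uniform on $\{\pm1\}$, define
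$$f(x;\xi)=H(\Pi x)+\tfrac12\xi\langle e_d,x\rangle,\qquad x_1=e_1/\epsilon.$$
Then A1 and A2 hold with $L_g=L_c=1$, and (5) holds with $M=\Pi$. The function $F$ is convex, even and $\epsilon$-Lipschitz, so $F(x_1)-\inf F\le1$. Moreover,
$$\|\nabla f(x)\|=\min\{\|\Pi x\|,\epsilon\},\qquad\tfrac12\le\|g_t\|\le1,\qquad\|a_t\|\le\min\{\epsilon,\ \|\nabla f(x_t)\|+\mu\}.$$

**The trajectory.** By Lemma 1(b), at each step $|\hat g_{t,i}|\ge1/16$ with conditional probability at least $1/9$. Together with Lemma 1(a), this gives a time $t_0\le C\Lambda_0$ and an event $\mathcal A$ of probability at least $1-1/T$ on which
$$b/16\le h_{t,i}\le C\Lambda_0\qquad\text{for all }i\text{ and all }t\ge t_0.$$

Let $\bar h_t$ be $h_t$ clipped coordinate-wise to this range, and put
$$Y_k=\Pi\,\frac{\hat g_k-a_k}{\bar h_{k-1}},\qquad S_{n,t}=\sum_{k=n}^{t-1}Y_k.$$
The $Y_k$ are martingale differences. For $i\le r$, Lemma 1 and $|a_{k,i}|\le1/32$ give
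$$\mathbb E[Y_{k,i}^2\mid\mathcal F_{k-1}]\ge\frac1{C\Lambda_0^2},\qquad\mathbb E[Y_{k,i}^4\mid\mathcal F_{k-1}]\le C. \tag{18}$$

On $\mathcal A$, sum (4) over $[n,t)$, where $n>t_0$. By (3), each coordinate of $\sum w_k-\sum\hat g_k/h_{k-1}$ is at most $C\Lambda_0$ in absolute value. Therefore
$$\big\|\alpha^{-1}\Pi(x_t-x_n)+S_{n,t}\big\|\le C\Lambda_0\sqrt r+C\sum_{k=n}^{t-1}\|a_k\|. \tag{19}$$

**Small step sizes.** Suppose that $\alpha\le\gamma/\sqrt{rT}$, where $\gamma>0$ is a small constant. By (18) and Doob's inequality, $\max_t\|S_{t_0+1,t}\|\le C\sqrt{rT}$ with probability at least $3/4$. The first $t_0$ steps move $\Pi x_t$ by at most $\alpha t_0\sqrt r/b$. By (19), with probability at least $1/2$,
$$\|\Pi(x_t-x_1)\|\le C\alpha\big(\sqrt{rT}+T\epsilon\big)\le C\gamma/\epsilon\qquad\text{for all }t\le T.$$
Fix $\gamma$ so that the right side is at most $1/(2\epsilon)$. On this event $\|\nabla f(x_t)\|=\epsilon$ for all $t$, so
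$$\mathbb E\|\nabla f(x_R)\|^2\ge\epsilon^2/2=\tfrac18\sqrt{r/T}.$$

**Large step sizes.** Suppose that $\alpha>\gamma/\sqrt{rT}$. Let $N=\lceil\sqrt{rT}\rceil$, so that $\sqrt{C_0}\,\Lambda_0^4\le N\le T/4$. Fix $n$ with $t_0<n\le T-N$. By (18) and Burkholder's inequality,
$$\mathbb E\|S_{n,n+N}\|^2\ge\frac{rN}{C\Lambda_0^2},\qquad\mathbb E\|S_{n,n+N}\|^4\le Cr^2N^2.$$
By the Paley–Zygmund inequality, with probability at least $1/(C\Lambda_0^4)$, both $\mathcal A$ and $\|S_{n,n+N}\|\ge\sqrt{rN}/(C\Lambda_0)$ hold.

Use $\|a_k\|\le\|\nabla f(x_k)\|+\mu$ in (19), and note that $N\mu\le2$. For large $C_0$, the error $C\Lambda_0\sqrt r+CN\mu$ is at most half of the lower bound on $\|S_{n,n+N}\|$. Since $1/\alpha\le N/\gamma$, dividing by $N$ gives
$$\|\Pi x_n\|+\|\Pi x_{n+N}\|+\frac1N\sum_{k=n}^{n+N-1}\|\nabla f(x_k)\|\ge\frac{\sqrt{r/N}}{C\Lambda_0}\ge\frac\epsilon{C\Lambda_0}.$$
One of the three terms is at least a third of the right side. Since $\|\nabla f(x)\|=\min\{\|\Pi x\|,\epsilon\}$, it follows that
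$$\mathbb E\Big[\|\nabla f(x_n)\|^2+\|\nabla f(x_{n+N})\|^2+\frac1N\sum_{k=n}^{n+N-1}\|\nabla f(x_k)\|^2\Big]\ge\frac{\epsilon^2}{C\Lambda_0^6}.$$
There are at least $T/2$ admissible values of $n$. When we sum over them, each iterate receives total weight at most $3$, which proves the claim. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$, and put $G=8\kappa L_c$. By A2, $h_{T,i}\le dL_c$ always. By Lemma 1(a), $\mathbb P(h_{T,i}>4\omega L_c)\le4Te^{-\omega}$ for $\omega\ge1$. Hence
$$\mathbb P(h_{T,i}>G)\le4/T,\qquad\mathbb E\,h_{T,i}\le CG. \tag{20}$$

**Step 1: a one-step inequality that does not involve $c$.** Let $\Delta_{t,i}=\mathbb E_{t-1}[h_{t,i}-h_{t-1,i}]$. We claim that
$$a_{t,i}\,\mathbb E_{t-1}[w_{t,i}-\beta_1w_{t-1,i}]\ge(1-\beta_1)\frac{a_{t,i}^2}G\mathbf 1\{h_{t-1,i}\le G\}-\frac6{b^2}\Delta_{t,i}. \tag{21}$$

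If $h_{t-1,i}\ge b|a_{t,i}|/2$, then (3) and (4) bound the left side from below by
$$(1-\beta_1)\frac{a_{t,i}^2}{h_{t-1,i}}-\frac2{b^2}\Delta_{t,i},$$
which implies (21).

Otherwise,
$$\Delta_{t,i}\ge b\,\mathbb E_{t-1}|\hat g_{t,i}|-h_{t-1,i}\ge b|a_{t,i}|/2.$$
The left side of (21) is at least $-2|a_{t,i}|/b$, by (3). Since $|a_{t,i}|\le G$, the right side is at most $|a_{t,i}|-3|a_{t,i}|/b$. This proves the claim.

Let $U=\sum_t\|w_t\|^2$. Smoothness gives
$$\sum_t\langle a_t,w_t\rangle\le\frac{D_f}\alpha+\frac{L_g\alpha}2U,\qquad\|a_t-a_{t-1}\|\le L_g\alpha\|w_{t-1}\|.$$
Since $w_0=0$ and $|\langle a_T,w_T\rangle|\le\sqrt dL_c/b$, it follows that
$$\sum_t\langle a_t,w_t-\beta_1w_{t-1}\rangle\le\frac{D_f}\alpha+L_g\alpha U+\frac{\sqrt dL_c}b.$$
Summing (21) over $t$ and $i$, and using (20), we obtain
$$\sum_t\mathbb E\|a_t\|^2\le CG\big(D_f/\alpha+L_g\alpha\,\mathbb EU+dG\big). \tag{22}$$

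**Step 2: the size of the updates.** By Jensen's inequality and the monotonicity of $h_t$,
$$U\le\sum_{t,i}\hat g_{t,i}^2/h_{t,i}^2.$$
Call a pair $(t,i)$ *open* if $h_{t-1,i}<b\kappa\|g_t\|/32$. This is decided before $u_t$ is drawn. Note that $2\le\kappa\le\sqrt T$.

If $(t,i)$ is not open, Lemma 1(a) bounds the conditional expectation of $\hat g_{t,i}^2/h_{t,i}^2$ by $C/\kappa^2$.

If $(t,i)$ is open, then $\|g_t\|>32c/\kappa\ge2c/\sqrt T$. By Lemma 1(b) with $\omega=\kappa/2$, with conditional probability at least $1/(3\sqrt T)$,
$$h_{t,i}\ge b\kappa\|g_t\|/16>2h_{t-1,i}.$$
Open pairs satisfy $c\le h_{t-1,i}<\kappa L_c$, so each coordinate has at most $CJ$ such doublings. The expected number of open pairs is therefore at most $CdJ\sqrt T$. Each contributes at most $1/b^2$, and so
$$\mathbb EU\le Cd\big(T/\kappa^2+J\sqrt T\big).$$

Substitute this bound and the value of $\alpha$ into (22). The theorem follows from $\|\nabla f(x_t)\|^2\le2\|a_t\|^2+2L_g^2\mu^2$ and (6). ∎

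### C.2 Proof of Proposition 4

Let $t_*$ be the first $t$ with $\|\nabla f(x_t)\|>C_1\sqrt{L_gD_f}$. Modify the run by replacing the sample function with the zero function at every step $t\ge t_*$. The event $\{t\ge t_*\}$ belongs to $\mathcal F_{t-1}$, and the modified run satisfies (7) and $\|g_t\|\le L_c$ at all steps.

These are the only properties of the objective used in Lemma 1 and Propositions 1–3, so those results apply to the modified run. The relations (14) hold for $k<t_*$. Hence, on the event of Proposition 3, inequality (17) holds for all $T'\le\min\{T,t_*-1\}$.

Suppose that $t_*\le T$ on this event. The conditions on $\alpha$ and $T$ give $\Lambda^3\alpha^2\tau T=D_f$ and $\Lambda^5\alpha L_c\le D_f$. Taking $T'=t_*-1$ in (17) yields
$$F(y_{t_*})-\inf F\le CD_f.$$
Since $F$ has an $L_g$-Lipschitz gradient, $\|\nabla F(y_{t_*})\|^2\le CL_gD_f$. By (5), (6) and (8),
$$\|\nabla f(x_{t_*})\|\le\|\nabla F(y_{t_*})\|+\sqrt{L_g}\,\|x_{t_*}-y_{t_*}\|_M+L_g\mu\le C\sqrt{L_gD_f}.$$

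The last constant does not depend on $C_1$. Choosing $C_1$ larger than it contradicts the definition of $t_*$. Thus $t_*>T$ on this event, the modified and original runs coincide, and Step 4 of Appendix B.4 completes the proof. ∎
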